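\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{\mathbf n}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}

\begin{document}

\title{Eigenfunction Traces and Analyticity of the Control Boundary for a Multi-dimensional Unstable Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat equation with Neumann control on one part of a $C^2$ boundary and a Dirichlet condition on the rest. We ask when the traces of the eigenfunctions on the control boundary are linearly independent, a hypothesis that appears in boundary feedback design. We prove that a linear relation among finitely many traces on an open patch forces the patch to be real analytic on a dense open subset. Hence one nowhere analytic patch gives independence for any number of modes, whatever the rest of the domain. Conversely, every closed connected real analytic hypersurface in $\R^n$, $n\ge2$, is the control boundary of a thin shell in which a higher eigenfunction has the same trace as the first one. Among closed connected $C^2$ hypersurfaces, the analytic ones are the only control boundaries on which such a coincidence can occur.
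\end{abstract}

\section{Introduction}

A boundary input reaches a mode of the heat equation only through the boundary trace of its eigenfunction. If the traces of the unstable eigenfunctions are linearly independent, each unstable mode can be actuated separately. Barbu's proportional feedback \cite{Barbu} rests on this hypothesis, stated there for normal derivatives. An invertibility condition involving the traces also occurs in \cite{LT}, where it is examined on spheres and parallelepipeds. Independence fails in a ball or a spherical shell, since all radial eigenfunctions have constant boundary data. It is regarded as restrictive \cite{LMP}, and designs that avoid it are given in \cite{Munteanu} and by Meng and Feng \cite{MF}.

These works leave aside the question of which domains satisfy the hypothesis. It is proved in \cite[Lemma 7.1]{MF} that the traces are independent within one eigenspace. Asymptotic completeness of the traces is studied in \cite{HHHZ}. Other properties of eigenfunctions have been established for generic domains in \cite{Boulard,PZ,PS}. We know of no earlier geometric criterion for independence across eigenspaces. In this paper we give one, and we show that the regularity class appearing in it is the right one.

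Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain with $C^2$ boundary $\Gamma$ and outward unit normal $\nu$. Let $\Gamma_0$ be a nonempty open subset of $\Gamma$ and put $\Gamma_1=\Gamma\setminus\Gamma_0$. The system of \cite{MF} is
\begin{equation}\label{sys}
\begin{cases}
w_t=\Delta w+\mu w &\text{in }\Omega\times(0,\infty),\\
w=0 &\text{on }\Gamma_0\times(0,\infty),\\
\partial_\nu w=u &\text{on }\Gamma_1\times(0,\infty),
\end{cases}
\end{equation}
where $\mu>0$, the control is $u$, and the output is $w|_{\Gamma_1}$. Let $A$ be the Laplacian defined by the Dirichlet integral on $\{f\in H^1(\Omega): f|_{\Gamma_0}=0\}$. It has a real orthonormal eigenbasis with
\[
A\phi_j=\lambda_j\phi_j,\qquad 0>\lambda_1>\lambda_2\ge\lambda_3\ge\cdots\to-\infty,\qquad \phi_1>0\text{ in }\Omega .
\]
Our object is the Gram matrix
\begin{equation}\label{gram}
G_N=\big(\langle\phi_i,\phi_j\rangle_{L^2(\Gamma_1)}\big)_{1\le i,j\le N}.
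\end{equation}
When $\lambda_N+\mu\ge0>\lambda_{N+1}+\mu$, the controller and the observer of \cite{MF} are built from a matrix $L_N$ that makes $\Lambda_N+F_NL_N$ Hurwitz. Here
\begin{equation}\label{FN}
\Lambda_N={\rm diag}(\lambda_j+\mu)_{j\le N},\qquad
F_N={\rm diag}\big((\theta-\lambda_j)^{-1}\big)_{j\le N}\,G_N,
\end{equation}
and $\theta\in\R\setminus\sigma(A)$ is a design parameter. Given $\omega>0$, the modes can be decoupled into $\Lambda_N+F_NL_N=-\omega I$ if and only if $G_N$ is invertible.

We address two problems: (i) find a condition on $\Gamma_1$ alone that makes every $G_N$ invertible; (ii) find the shapes of $\Gamma_1$ for which some choice of $\Gamma_0$ makes a higher mode indistinguishable from the first one on $\Gamma_1$. For (i), it suffices that $\Gamma_1$ contain a nowhere analytic patch (Theorem \ref{thmA}). For (ii), within the class of closed connected $C^2$ hypersurfaces, the answer is exactly the real analytic ones (Theorems \ref{thmB} and \ref{thmC}). In particular, the failure of Barbu's hypothesis requires no symmetry.

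The paper is arranged as follows. Section 2 prepares two free boundary lemmas, from which the independence criterion is derived in Section 3. Section 4 constructs a transformation that changes the eigenvalue and preserves the Cauchy data. It is used in Section 5 to design the shells. Section 6 concludes the paper. Two estimates for the first eigenfunction of a thin shell are proved in the Appendix.

A \emph{patch} is a nonempty open subset of $\Gamma$. It is \emph{nowhere analytic} if none of its points has a neighborhood in which $\Gamma$ is a real analytic hypersurface. A \emph{closed} hypersurface is compact, embedded and without boundary. We write $x=(x',x_n)$, and $B_R$ is the ball of radius $R$ about $0$ in $\R^{n-1}$. For a complex vector, $|\cdot|$ is the maximum norm. Schauder and $W^{2,p}$ estimates \cite{ADN,GT} are used freely.

\section{Preliminaries for the independence criterion}

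We use two classical results. In both, $0<\beta<1$.

\smallskip
\noindent{\bf (KN)} \cite[Theorem 1]{KN}. \emph{Let $\Gamma$ be $C^1$ near $x_0$. Suppose that, near $x_0$, a function $W$ is $C^2$ up to $\Gamma$, has zero Cauchy data on $\Gamma$, and satisfies $\Delta W=g$ with $g\in C^{1,\beta}$ and $g(x_0)\neq0$. Then $\Gamma$ is $C^{2,\beta}$ near $x_0$.}

\smallskip
\noindent{\bf (M)} \cite{ADN}, \cite[Sections 6.7--6.8]{Morrey}; see also \cite{KNS}. \emph{Consider a second order quasilinear system on a half ball, with boundary conditions of order at most one on the flat face. Let all equations be real analytic in their arguments. If the linearization at a $C^{2,\beta}$ solution is elliptic and satisfies the complementing condition at the center, then the solution is real analytic up to the flat face near the center.}

\smallskip
The complementing condition says that the principal part of the linearized problem, with frozen coefficients, has no nonzero solution $e^{i\xi\cdot Y'}V(Y_n)$ with $\xi\in\R^{n-1}\setminus\{0\}$ that decays as $Y_n\to+\infty$.

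In this section $\varphi_1,\dots,\varphi_M$ are eigenfunctions, $A\varphi_l=\tau_l\varphi_l$, and
\begin{equation}\label{Wg}
W=\sum_{l=1}^M\varphi_l,\qquad g=\Delta W=\sum_{l=1}^M\tau_l\varphi_l .
\end{equation}
The function $g$ is defined on one side of $\Gamma$ only, and its regularity depends on that of $\Gamma$. We therefore treat the boundary and the eigenfunctions together, by the hodograph method of \cite{KN,KNS}.

\begin{lemma}\label{lemN}
Let $\gamma\subset\Gamma_1$ be a patch and $x_0\in\gamma$. If $W=0$ on $\gamma$ and $g(x_0)\neq0$, then $\Gamma$ is real analytic near $x_0$.
\end{lemma}

\begin{proof}
All statements below are local near $x_0$. We may assume that $x_0=0$, $\nu(0)=-e_n$ and $g(0)=1$. The $W^{2,p}$ estimates for the Neumann problem give $\varphi_l,g\in C^{1,1/2}$ up to $\Gamma$. Since $W=\partial_\nu W=0$ on $\gamma$,
\begin{equation}\label{dW}
\Delta(\partial_iW)=\partial_ig\ \text{ in }\Omega,\qquad \partial_iW=0\ \text{ on }\gamma .
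\end{equation}
Hence $W\in C^{2,1/2}$. By (KN), $\Gamma$ is $C^{2,1/2}$. Schauder estimates now show that $\varphi_l$ and $q=\partial_nW$ are $C^{2,1/2}$ up to $\Gamma$.

On $\gamma$ the symmetric matrix $\nabla^2W$ annihilates tangent vectors and has trace $g$. Thus $\nabla^2W=g\,\nu\otimes\nu$, and
\[
q=0,\qquad \nabla q=g\nu_n\nu,\qquad |\nabla q|^2=g\,\partial_nq\qquad\text{on }\gamma .
\]
In particular $\nabla q(0)=e_n$. So $Y=(x',q(x))$ is a $C^{2,1/2}$ change of variables taking $\Omega$ to $\{Y_n>0\}$. Write $x_n=\zeta(Y)$ and $U_l(Y)=\varphi_l(x)$, and put $G=\sum\tau_lU_l$ and $\zeta_i=\partial\zeta/\partial Y_i$. The $x$-derivatives and the Laplacian become
\begin{equation}\label{Di}
D_i=\partial_i-\frac{\zeta_i}{\zeta_n}\partial_n\quad(i<n),\qquad D_n=\frac1{\zeta_n}\partial_n,\qquad \cD=\sum_{i=1}^nD_i^2 .
\end{equation}
Therefore $(\zeta,U_1,\dots,U_M)$ solves the analytic system
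\[
\begin{cases}
\cD Y_n=D_nG,\qquad \cD U_l=\tau_lU_l, & Y_n>0,\\
G\zeta_n=1+|\nabla'\zeta|^2,\qquad D_nU_l=\sum_{i<n}\zeta_iD_iU_l, & Y_n=0 .
\end{cases}
\]
At the origin, $\nabla\zeta=e_n$, $G=1$ and $\partial_nU_l=0$. The principal part of the linearization there is
\[
\Delta\dot\zeta=\Delta\dot U_l=0\quad(Y_n>0),\qquad
\partial_n\dot\zeta=0,\quad\partial_n\dot U_l=\nabla'U_l(0)\cdot\nabla'\dot\zeta\quad(Y_n=0).
\]
It is elliptic. For a decaying exponential solution, the first boundary condition gives $\dot\zeta=0$, and the others then give $\dot U_l=0$. By (M), $\zeta$ is analytic up to $Y_n=0$. Since $\Gamma$ is the graph $x_n=\zeta(x',0)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lemD}
Let $\gamma\subset\Gamma_0$ be a patch of class $C^{2,\beta}$ and $x_0\in\gamma$. If $\partial_\nu W=0$ on $\gamma$ and $\partial_\nu g(x_0)\neq0$, then $\Gamma$ is real analytic near $x_0$.
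\end{lemma}

\begin{proof}
Now $\varphi_l$ and $g$ are $C^{2,\beta}$ up to $\gamma$ and vanish there. Normalize so that $x_0=0$, $\nu(0)=-e_n$ and $\nabla g(0)=e_n$. By \eqref{dW}, $\partial_iW\in C^{2,\beta}$. As before, $\nabla^2W=g\,\nu\otimes\nu$ on $\gamma$, and this now vanishes. Since $\Delta\partial_{ij}W=\partial_{ij}g\in C^\beta$, we also have $\partial_{ij}W\in C^{2,\beta}$.

On $\gamma$ the symmetric tensor $\nabla^3W$ annihilates tangent vectors, so it equals $(\partial_\nu g)\,\nu\otimes\nu\otimes\nu$. Hence $q=\partial_n^2W$ satisfies
\[
\Delta q=\partial_n^2g\ \text{ in }\Omega,\qquad q=0,\quad \partial_nq=\nu_n^2\,\partial_ng\ \text{ on }\gamma .
\]
Use the variables $Y=(x',g(x))$, and write $x_n=\zeta(Y)$, $Q(Y)=q(x)$ and $U_l(Y)=\varphi_l(x)$. With the notation \eqref{Di},
\[
\begin{cases}
\cD Y_n=\sum_l\tau_l^2U_l,\qquad \cD Q=D_n^2Y_n,\qquad \cD U_l=\tau_lU_l, & Y_n>0,\\
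Q=0,\qquad \partial_nQ=(1+|\nabla'\zeta|^2)^{-1},\qquad U_l=0, & Y_n=0.
\end{cases}
\]
After multiples of the first equation are subtracted from the others, the principal part of the linearization at the origin is
\[
\Delta\dot\zeta=0,\quad\Delta\dot Q=-\partial_n^2\dot\zeta,\quad\Delta\dot U_l=0,\qquad
\dot Q=\partial_n\dot Q=\dot U_l=0\ \text{ on }Y_n=0 .
\]
This triangular system is elliptic. If $\dot\zeta=ce^{i\xi\cdot Y'-|\xi|Y_n}$, the decaying solution with $\dot Q|_{Y_n=0}=0$ is $\dot Q=\frac12|\xi|Y_n\dot\zeta$. The condition on $\partial_n\dot Q$ gives $c=0$, and then all components vanish. We conclude by (M).
\end{proof}

\section{Independence criterion}

\begin{theorem}\label{thmA}
Let $\gamma$ be a patch and $N\ge1$. Suppose that one of the following holds:
\begin{itemize}
\item[\rm(a)] $\gamma\subset\Gamma_1$, and $\phi_1,\dots,\phi_N$ are linearly dependent on $\gamma$;
\item[\rm(b)] $\gamma\subset\Gamma_0$ is of class $C^{2,\beta}$ for some $\beta\in(0,1)$, and $\partial_\nu\phi_1,\dots,\partial_\nu\phi_N$ are linearly dependent on $\gamma$.
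\end{itemize}
Then $\Gamma$ is real analytic near every point of a dense open subset of $\gamma$. In particular, if $\Gamma_1$ contains a nowhere analytic patch, then $G_N$ is invertible for every $N$.
\end{theorem}

\begin{proof}
Consider (a). Group the terms of a nontrivial relation by eigenvalue. This gives nonzero eigenfunctions $\varphi_1,\dots,\varphi_M$ with distinct eigenvalues $\tau_l$ whose sum vanishes on $\gamma$. Put
\[
W_k=\sum_{l=1}^M\tau_l^k\varphi_l,\qquad\text{so that}\qquad \Delta W_k=W_{k+1}.
\]
Let $\gamma'\subset\gamma$ be any patch. Suppose that $W_0,\dots,W_{M-1}$ all vanish on $\gamma'$. Since the Vandermonde matrix $(\tau_l^k)$ is invertible, $\varphi_1$ has zero Cauchy data on $\gamma'$. Its extension by zero across $\gamma'$ solves $\Delta\varphi_1=\tau_1\varphi_1$ and is therefore analytic. Thus $\varphi_1\equiv0$, a contradiction.

As $W_0=0$ on $\gamma'$, there are $k\ge0$ and $x_0\in\gamma'$ such that $W_k=0$ on $\gamma'$ and $W_{k+1}(x_0)\neq0$. Lemma \ref{lemN}, applied to the eigenfunctions $\tau_l^k\varphi_l$, shows that $\Gamma$ is analytic near $x_0$. The open set of analytic points thus meets every patch in $\gamma$.

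For (b), use normal derivatives in place of traces, and Lemma \ref{lemD} in place of Lemma \ref{lemN}. Finally, a null vector of $G_N$ gives a relation on every patch in $\Gamma_1$, which proves the last assertion.
\end{proof}

The criterion can be met by an explicit local deformation. The function
\[
b(t)=\sum_{k\ge1}e^{-2^{k/2}}\cos(2^kt)
\]
is $C^\infty$, and it is nowhere analytic by Hadamard's gap theorem.

\begin{corollary}\label{cor}
Suppose that a patch in $\Gamma_1$ is the graph $x_n=\varrho(x')$ over a ball $B$. Let $\chi\in C_c^\infty(B)$ equal $1$ on a smaller ball $B'$, and replace $\varrho$ by $\varrho+s\chi(x')b(x_1)$. For all small $s$ outside a countable set, the deformed domain has $G_N$ invertible for every $N$. The countable set depends only on $\varrho|_{B'}$.
\end{corollary}

\begin{proof}
On a given ball in $B'$, the deformed function is analytic for at most one $s$, since otherwise $b$ would be analytic on an interval. Discard these values for all balls with rational center and radius, and apply Theorem \ref{thmA}.
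\end{proof}

\begin{remark}
If $\Gamma_1$ contains a nowhere analytic patch, then for every $\mu$ the gain in \cite{MF} may be taken to be $L_N=-F_N^{-1}(\Lambda_N+\omega I)$. Part (b), in which $\Gamma_0=\Gamma$ is allowed, verifies the hypothesis of \cite{Barbu} for the operator $\Delta+\mu$ on every nowhere analytic $C^{2,\beta}$ patch. Nowhere analytic functions are residual in $C^k(\overline B)$, $2\le k\le\infty$. Independence of all the traces is therefore generic with respect to the shape of any one patch in $\Gamma_1$.
\end{remark}

\begin{remark}
The idea of deducing boundary regularity from an overdetermined eigenvalue problem goes back to Williams \cite{Williams}, in connection with the Pompeiu problem. It is applied to non-scattering media in \cite{CV,SS}. In the present setting no analytic function is given on both sides of the boundary, and $\Delta W$ may vanish on the whole patch. The coupled systems of Section 2 and the sequence $W_k$ deal with these two points.
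\end{remark}

\section{Preliminaries for the domain design}

From now on $\Sigma\subset\R^n$ is a closed connected real analytic hypersurface, and $\nn$ is either of its unit normal fields. We work with shells of thickness close to $1$ over $\Sigma_\eps=\eps^{-1}\Sigma$, where $\eps>0$ is small. Constants $C$ depend only on $\Sigma$. Constants $C_\kappa$ may also depend on a parameter $\kappa\ge1$.

Given $p\in\Sigma_\eps$, choose orthonormal coordinates $y$ on the tangent plane at $p$. Let $X(y,0)$ be the point of $\Sigma_\eps$ near $p$ that projects to $y$, and set
\[
X(y,r)=X(y,0)+r\,\nn(X(y,0)),\qquad \Theta=|\det DX|^{1/2}.
\]
We call $X$ a \emph{chart centered at $p$}. If $\psi=\Theta\,(\phi\circ X)$, then
\[
\Theta\,(\Delta\phi)\circ X=\psi_{rr}+L(r)\psi,\qquad L(r)=\sum_{|\alpha|\le2}c_\alpha(y,r)\partial_y^\alpha .
\]
The Neumann condition on $\Sigma_\eps$ becomes $\psi_r=h\psi$ at $r=0$, where $h(y)=(\Theta_r/\Theta)(y,0)$.

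These charts are dilations of charts of the compact analytic hypersurface $\Sigma$. Hence there is $\rho>0$, depending only on $\Sigma$, such that $X,\Theta,c_\alpha,h$ extend holomorphically to $|y|,|r|<3\rho/\eps$, with
\begin{equation}\label{coef}
|c_\alpha|\le C,\qquad |\nabla_{y,r}c_\alpha|+|h|\le C\eps .
\end{equation}
On every fixed bounded subset of $\C^n$, the map $X$ differs from a rigid motion by $O(\eps)$, and $\Theta=1+O(\eps)$.

For a function $T$ on $\Sigma_\eps$, let $\|T\|$ be the supremum, over all charts, of its $C^{2,1/2}(B_1)$ norm. We assume that
\begin{equation}\label{adm}
0<\eps\le\delta\le\delta_0,\qquad \|T-1\|\le\delta,
\end{equation}
where $\delta_0\le1/2$ is given by Lemma \ref{lemG}. Consider the shell
\[
\Omega_T=\{p+r\nn(p): p\in\Sigma_\eps,\ 0<r<T(p)\},
\]
with the Neumann condition at $r=0$ and the Dirichlet condition at $r=T$. Let $\phi>0$ be its first eigenfunction, $\Delta\phi+\tau\phi=0$. Put
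\begin{equation}\label{vf}
v(p,\sigma)=\phi\big(p+\sigma T(p)\nn(p)\big)\quad(0\le\sigma\le1),\qquad f=v(\cdot,0)>0 .
\end{equation}
We fix the constant $\eta\in(0,1/2]$ of Lemma \ref{lemH}.

We want to solve $(\Delta+\tau+\kappa^2)\tilde\phi=0$ with the same Cauchy data as $\phi$ on $\Sigma_\eps$. This Cauchy problem is ill posed, yet we need its solution up to the other face of the shell with no loss of derivatives. We seek it in the form
\[
\tilde\psi(r)=\psi(r)+\int_0^rK(r,s)\psi(s)\,ds .
\]
This is a transformation operator as in Sturm--Liouville theory \cite{Marchenko}, except that $K(r,s)$ is a differential operator of infinite order in $y$.

Use the variables $a=(r-s)/2$ and $b=(r+s)/2$, and set
\[
\cI P(a,b)=\int_a^b\!\!\int_0^aP(a',b')\,da'db'+2\int_0^a\!\!\int_0^{b'}P(a',b')\,da'db' .
\]
For a family $P(a,b)$ of differential operators in $y$, define
\[
\cM_0P=-\kappa^2\cI P,\qquad
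\cM_1P=\cI\big(PL(s)-L(r)P\big)-2\int_0^aP(b',b')h\,db' ,
\]
where products are compositions. Let
\[
K_0=-\kappa^2r/2,\qquad K_j=(\cM_0+\cM_1)^jK_0,\qquad K_j^\flat=\cM_0^jK_0 .
\]
Each $K_j$ has order at most $2j$ and holomorphic coefficients. Since $\partial_r^2-\partial_s^2=\partial_a\partial_b$ and $2\partial_s=\partial_b-\partial_a$, differentiation gives, in the variables $(r,s)$,
\begin{equation}\label{goursat}
\begin{cases}
(\partial_r^2-\partial_s^2)K_{j+1}=H_j:=K_jL(s)-L(r)K_j-\kappa^2K_j,\\
K_{j+1}(r,r)=0,\qquad \partial_sK_{j+1}(r,0)=K_j(r,0)h .
\end{cases}
\end{equation}
By induction, $K_j^\flat=-\frac12\kappa^2(a+b)(-\kappa^2ab)^j/(j!(j+1)!)$. Therefore
\begin{equation}\label{bessel}
r\sum_{j\ge0}K_j^\flat(r,\sigma r)=\cK(\kappa r,\sigma),\qquad
\cK(t,\sigma):=-\frac{t\,J_1(t\sqrt{1-\sigma^2})}{\sqrt{1-\sigma^2}},
\end{equation}
where $J_1$ is the Bessel function. The function $\cK$ is entire in $(t,\sigma)$.

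For $P=\sum p_\alpha(y)\partial_y^\alpha$, write $\langle P(y),\chi\rangle=\sum p_\alpha(y)\partial^\alpha\chi(0)$. Let $\|P\|_{R,d}$ be the supremum of $|\langle P(y),\chi\rangle|$ over all complex $|y|<R$ and all $\chi$ that are holomorphic near the polydisc $\{|z|\le d\}$ and bounded by $1$ on it. This norm does not increase when $R$ decreases or $d$ increases. The next lemma says that $K(r,s)$ reaches only a distance proportional to $r-s$ in the tangential directions.

\begin{lemma}\label{lemK}
Let $\kappa\ge1$, and let $\eps$ be small in terms of $\Sigma$ and $\kappa$. For $r\in\C$ with $0<|r|\le2$, and $s=\sigma r$ with $0\le\sigma<1$,
\begin{equation}\label{Kest}
\|K_j(r,s)-K_j^\flat(r,s)\|_{\rho/\eps,\ \eta|r-s|/2}\le C_\kappa\,\eps\,2^{-j}|r|,\qquad j\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
By the Leibniz rule,
\begin{align*}
\langle(L(r)P-PL(s))(y),\chi\rangle
={}&\sum_{|\alpha|\le2}\big\langle P(y),\,[c_\alpha(y,r)-c_\alpha(y+\cdot,s)]\,\partial^\alpha\chi\big\rangle\\
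&+\sum_{|\alpha|\le2}\ \sum_{0\neq\alpha'\le\alpha}\binom{\alpha}{\alpha'}c_\alpha(y,r)\,\partial_y^{\alpha'}\langle P(y),\partial^{\alpha-\alpha'}\chi\rangle .
\end{align*}
Let $R'<R\le2\rho/\eps$ and $d<d'\le1$. Cauchy's estimates in $y$ and $z$, together with \eqref{coef}, give
\begin{equation}\label{comm}
\begin{aligned}
&\|L(r)P-PL(s)\|_{R',d'}\\
&\qquad\le C\left[\frac{\eps(|r-s|+d')}{(d'-d)^2}+\frac1{(R-R')(d'-d)}+\frac1{(R-R')^2}\right]\|P\|_{R,d}.
\end{aligned}
\end{equation}

Fix $j\ge1$ and the point $(a,b)$ corresponding to $(r,s)$, so that $0<|a|\le1$ and $|b|\le2$. Integrate along segments. Then the integrals defining $K_j(a,b)$ involve only points $(a',b')$ such that $a'$ and $b'$ are nonnegative multiples of $r$, with $|a'|\le|a|$ and $|a'|\le|b'|\le|b|$. As in Ovsyannikov's method \cite{Ovs}, divide the available radii into $j$ equal steps:
\[
R_i=\frac\rho\eps\Big(2-\frac ij\Big),\qquad d_i=\frac{\eta|a|}2\Big(1+\frac ij\Big),\qquad 0\le i\le j .
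\]
Taking the supremum over the points just described, set
\[
[P]_i=\sup\ e^{-j(|a'|/|a|+|b'|/|b|)}\,\|P(a',b')\|_{R_i,d_i}.
\]
Integration of the weight gives $[\cI P]_i\le2|a||b|j^{-2}[P]_i\le4|a|j^{-2}[P]_i$. At all the points involved, $|r'-s'|\le2|a|$. Hence \eqref{comm} gives
\[
[L(r)P-PL(s)]_{i+1}\le C\eps j^2|a|^{-1}[P]_i .
\]
The term of $\cM_1$ containing $h$ contributes at most $C\eps[P]_i$. Consequently,
\[
[\cM_0P]_{i+1}\le4\kappa^2j^{-2}[P]_i,\qquad [\cM_1P]_{i+1}\le C\eps[P]_i .
\]
Also $[K_0]_0\le\kappa^2|r|/2$. Expand $(\cM_0+\cM_1)^j-\cM_0^j$ into products and evaluate at $(a,b)$. The left side of \eqref{Kest} is at most
\[
\frac{\kappa^2|r|}2e^{2j}\left[\Big(\frac{4\kappa^2}{j^2}+C\eps\Big)^j-\Big(\frac{4\kappa^2}{j^2}\Big)^j\right]
\le\frac{\kappa^2|r|}2e^{2j}\,jC\eps\Big(\frac{4\kappa^2}{j^2}+C\eps\Big)^{j-1}.
\]
This implies \eqref{Kest} once $e^2C\eps\le1/8$. The case $j=0$ is trivial.
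\end{proof}

\begin{lemma}\label{lemT}
Assume \eqref{adm}, and let $\eps$ be small in terms of $\Sigma$ and $\kappa$. There is a unique $\tilde\phi\in C(\overline{\Omega_T})$, of class $C^1$ up to $\Sigma_\eps$, such that
\begin{equation}\label{cauchy}
(\Delta+\tau+\kappa^2)\tilde\phi=0\ \text{ in }\Omega_T,\qquad \tilde\phi=f,\quad\partial_\nu\tilde\phi=0\ \text{ on }\Sigma_\eps .
\end{equation}
Its values $\tilde f(p)=\tilde\phi(p+T(p)\nn(p))$ on the other face satisfy
\begin{equation}\label{top}
\left\|\frac{\tilde f}f-\int_0^1\cK(\kappa T,\sigma)\frac{v(\cdot,\sigma)}f\,d\sigma\right\|\le C_\kappa\eps .
\end{equation}
For fixed $\eps,\delta,\kappa$, the map $T\mapsto\tilde f/f$ is continuous from $\{\|T-1\|\le\delta\}$, with the topology of $C(\Sigma_\eps)$, into $C(\Sigma_\eps)$.
\end{lemma}

\begin{proof}
Work in a chart centered at $p$, and let $\psi=\Theta\,(\phi\circ X)$. For $y\in B_1$ and $0\le r\le T(y)$, put
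\[
S_m=\sum_{j\le m}K_j,\qquad \psi_m(y,r)=\psi(y,r)+\int_0^r\big(S_m(r,s)\psi(\cdot,s)\big)(y)\,ds .
\]
By Lemma \ref{lemH} and $T\le2$, the function $z\mapsto\psi(y+z,s)$ is holomorphic and bounded by $Cf(p)$ on the polydisc of radius $\eta(T(y)-s)$. For $s\le r$ this radius satisfies
\begin{equation}\label{room}
\eta(T(y)-s)\ge\eta(r-s)/2+\eta(T(y)-r).
\end{equation}
Lemma \ref{lemK} and the formula for $K_j^\flat$ therefore give $|K_j\psi|\le C_\kappa2^{-j}rf(p)$. By dominated convergence, each $\psi_m$ is continuous up to $r=T(y)$. The sequence converges uniformly to a function $\tilde\psi$ with
\begin{equation}\label{r2}
|\tilde\psi-\psi|\le C_\kappa r^2f(p).
\end{equation}

For $r<T(y)$, use $\tau\psi=-\psi_{ss}-L(s)\psi$ under the integral and integrate twice by parts. Since $\psi_s(0)=h\psi(0)$, we obtain
\begin{align*}
(\partial_r^2+L(r)+\tau+\kappa^2)\psi_m
={}&\Big[\kappa^2+2\frac d{dr}S_m(r,r)\Big]\psi(r)+\big[S_m(r,0)h-\partial_sS_m(r,0)\big]\psi(0)\\
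&+\int_0^r\big[(\partial_r^2-\partial_s^2+\kappa^2)S_m+L(r)S_m-S_mL(s)\big]\psi(s)\,ds .
\end{align*}
By \eqref{goursat}, this reduces to
\begin{equation}\label{resid}
(\partial_r^2+L(r)+\tau+\kappa^2)\psi_m=K_m(r,0)h\psi(0)-\int_0^rH_m(r,s)\psi(s)\,ds .
\end{equation}
Where $T(y)-r$ is bounded below, \eqref{room} leaves a fixed amount of spare radius. So \eqref{Kest} and \eqref{comm} show that the right side of \eqref{resid} tends to zero uniformly there. Thus $\tilde\phi=(\tilde\psi/\Theta)\circ X^{-1}$ solves the equation in \eqref{cauchy} in distributions, and hence classically.

The difference $\tilde\phi-\phi$ is $O(r^2)$ by \eqref{r2} and has bounded Laplacian. Interior gradient estimates show that its gradient is $O(r)$ near $\Sigma_\eps$. This proves the boundary conditions in \eqref{cauchy}. The difference of two local solutions has zero Cauchy data, so it vanishes, as in the proof of Theorem \ref{thmA}. The local solutions therefore define a unique global one.

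To prove \eqref{top}, write
\[
r\sum_j(K_j-K_j^\flat)(r,\sigma r)=\sum_\alpha k_\alpha(y,r,\sigma)\partial_y^\alpha .
\]
Test \eqref{Kest} with $\chi(z)=z^\alpha$. This shows that $k_\alpha$ is holomorphic in $|y|<\rho/\eps$, $|r|<2$, and bounded there by $C_\kappa\eps(\eta(1-\sigma))^{|\alpha|}/\alpha!$. Cauchy's estimates, applied to $k_\alpha$ and to the extension in Lemma \ref{lemH}, give
\begin{equation}\label{pair}
\begin{aligned}
\|k_\alpha(\cdot,T(\cdot),\sigma)\|_{C^{2,1/2}(B_1)}&\le C_\kappa\eps\,(\eta(1-\sigma))^{|\alpha|}/\alpha!,\\
\|(\partial_y^\alpha\psi)(\cdot,\sigma T(\cdot))\|_{C^{2,1/2}(B_1)}&\le Cf(p)\,\alpha!\,(2\eta(1-\sigma))^{-|\alpha|}.
\end{aligned}
\end{equation}
The product of these bounds is $C_\kappa\eps f(p)2^{-|\alpha|}$, uniformly in $\sigma$. The contribution of a single $j$ carries a further factor $2^{-j}$, so the sums may be interchanged. Since $\psi(y,T(y))=0$, we get
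\begin{equation}\label{topf}
\tilde\psi(y,T)=\int_0^1\Big[\cK(\kappa T,\sigma)\psi(y,\sigma T)+\sum_\alpha k_\alpha(y,T,\sigma)(\partial_y^\alpha\psi)(y,\sigma T)\Big]d\sigma ,
\end{equation}
where $T=T(y)$. The sum over $\alpha$ contributes at most $C_\kappa\eps f(p)$ in $C^{2,1/2}(B_1)$. Divide by $\Theta(y,T)f(y)$, and use $\Theta=1+O(\eps)$ and \eqref{harn}. This gives \eqref{top}.

Finally, let $T_i\to T$ uniformly, with $\|T_i-1\|\le\delta$. Then $T_i\to T$ in $C^2$. Normalize the first eigenfunctions by $\max f_i=1$. By \eqref{harn}, the functions $v_i$ are precompact in $C^2$. Every limit corresponds to a normalized nonnegative eigenfunction of $\Omega_T$, so it equals $v$. The eigenfunctions therefore converge, with all derivatives, on compact subsets of $\Omega_T$. Dominated convergence in \eqref{topf}, justified by \eqref{pair}, gives $\tilde f_i/f_i\to\tilde f/f$ pointwise. These functions are bounded in $C^{2,1/2}$ by \eqref{top}, so the convergence is uniform.
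\end{proof}

We shall also use two properties of $\cK$:
\begin{equation}\label{Kprop}
\int_0^1\cK(t,\sigma)\cos\frac{\pi\sigma}2\,d\sigma=\cos\sqrt{t^2+\frac{\pi^2}4},\qquad
\int_0^1|\cK(\kappa,\sigma)|\,d\sigma\le C\sqrt\kappa .
\end{equation}
For the first, take $L=0$ and $h=0$ in \eqref{resid}. It shows that the kernel $\sum K_j^\flat$ transforms $\cos(\pi r/2)$ into $\cos(r\sqrt{\kappa^2+\pi^2/4})$. Evaluate at $r=1$, and note that both sides are entire in $t=\kappa$. The second follows from $|J_1(t)|\le Ct^{-1/2}$ and the integrability of $(1-\sigma^2)^{-3/4}$.

\section{Domain design}

We now choose the Dirichlet face so that $\tilde\phi$ vanishes on it.

\begin{theorem}\label{thmB}
Let $\Sigma\subset\R^n$, $n\ge2$, be a closed connected real analytic hypersurface, and let $\nn$ be either of its unit normal fields. There are $\kappa,\eps_0>0$ with the following property. For every $0<\eps<\eps_0$ there is $t_\eps\in C^{2,1/2}(\Sigma)$, with $t_\eps=\eps+O(\eps^2)$ uniformly, such that for
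\[
\Omega=\{p+r\nn(p):p\in\Sigma,\ 0<r<t_\eps(p)\},\qquad\Gamma_1=\Sigma,\qquad\Gamma_0=\partial\Omega\setminus\Sigma,
\]
the operator $A$ has an eigenfunction with eigenvalue $\lambda_1-\kappa^2\eps^{-2}$ that coincides with $\phi_1$ on $\Gamma_1$. Consequently, the matrices $G_N$ and $F_N$ in \eqref{FN} are singular whenever $\mu\ge\kappa^2\eps^{-2}-\lambda_1$.
\end{theorem}

\begin{proof}
Take $\kappa\ge1$ such that $k=\sqrt{\kappa^2+\pi^2/4}$ belongs to $\pi/2+2\pi\mathbb N$. The entire function
\[
E(t)=\cos\sqrt{\kappa^2t^2+\pi^2/4}
\]
satisfies $E(1)=0$ and $E'(1)=-\kappa^2/k$. Under the assumptions of Lemma \ref{lemT}, define
\begin{equation}\label{Phi}
\Phi(T)=T+\frac k{\kappa^2}\,\frac{\tilde f}f .
\end{equation}
By Lemma \ref{lemG}, $v(\cdot,\sigma)/f=\cos(\pi\sigma/2)+e_\sigma$ with $\|e_\sigma\|\le C\delta$. This constant does not depend on $\kappa$, because $\phi$ does not. From \eqref{top} and \eqref{Kprop},
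\begin{align*}
\Phi(T)-1={}&\Big[T-1+\frac k{\kappa^2}E(T)\Big]+\frac k{\kappa^2}\int_0^1\cK(\kappa,\sigma)e_\sigma\,d\sigma\\
&+\frac k{\kappa^2}\int_0^1\big[\cK(\kappa T,\sigma)-\cK(\kappa,\sigma)\big]e_\sigma\,d\sigma+\mathcal R,
\qquad\|\mathcal R\|\le C_\kappa\eps .
\end{align*}
By Taylor expansion in the Banach algebra $C^{2,1/2}$, the first and third terms have norm at most $C_\kappa\delta^2$. By \eqref{Kprop}, the second has norm at most $C\kappa^{-1/2}\delta$. Thus
\begin{equation}\label{self}
\|\Phi(T)-1\|\le C\kappa^{-1/2}\delta+C_\kappa(\delta^2+\eps).
\end{equation}

First fix $\kappa$ so large that $C\kappa^{-1/2}\le1/2$. Next put $\delta=\max(1,4C_\kappa)\,\eps$. For all sufficiently small $\eps$ we have $\delta\le\delta_0$, and the right side of \eqref{self} is at most $\delta$. So $\Phi$ maps the set $\{\|T-1\|\le\delta\}$ into itself. This set is convex and compact in $C(\Sigma_\eps)$, and $\Phi$ is continuous on it by Lemma \ref{lemT}. Schauder's fixed point theorem gives $T$ with $\Phi(T)=T$, that is, $\tilde f=0$.

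For this $T$, the solution $\tilde\phi$ of \eqref{cauchy} is continuous on $\overline{\Omega_T}$ and vanishes on the face $r=T$. By boundary regularity it is $C^{2,1/2}$ up to that face. It is therefore an eigenfunction of the mixed problem, with eigenvalue $-\tau-\kappa^2$ and trace $f$ on $\Sigma_\eps$. Dilate by $\eps$ and set $t_\eps(p)=\eps T(p/\eps)$. This proves the first assertion.

If $\mu\ge\kappa^2\eps^{-2}-\lambda_1$, both eigenfunctions lie in the span of $\phi_1,\dots,\phi_N$. Their difference is nonzero and vanishes on $\Gamma_1$, so it gives a null vector of $G_N$.
\end{proof}

\begin{theorem}\label{thmC}
For a closed connected $C^2$ hypersurface $\Sigma\subset\R^n$, $n\ge2$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\Sigma$ is real analytic;
\item[\rm(ii)] there is a bounded $C^2$ domain, whose boundary is the disjoint union of $\Gamma_1=\Sigma$ and a nonempty connected set $\Gamma_0$, in which an eigenfunction of $A$ with eigenvalue different from $\lambda_1$ coincides with $\phi_1$ on $\Sigma$.
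\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thmB} shows that (i) implies (ii). Conversely, let $A\varphi=\lambda\varphi$ with $\lambda\ne\lambda_1$ and $\varphi=\phi_1$ on $\Sigma$. By Hopf's lemma and the Neumann condition, $\phi_1>0$ on $\Sigma$. For $W=\phi_1-\varphi$, the function $g$ in \eqref{Wg} equals $(\lambda_1-\lambda)\phi_1$ on $\Sigma$, so it has no zero there. Lemma \ref{lemN} applies at every point of $\Sigma$.
\end{proof}

\begin{remark}
If $\Gamma_0$ were empty, $\phi_1$ would be constant. Condition (ii) would then be Schiffer's problem of finding a nonconstant Neumann eigenfunction that is constant on the boundary. Nontrivial solutions of related problems have been obtained by bifurcation from symmetric domains, for planar annuli in \cite{EFRS} and on the cylinder and the sphere in \cite{FMW}. In Theorem \ref{thmB} the boundary that carries the extra condition is prescribed. It may have any topology and need not be close to a symmetric hypersurface.
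\end{remark}

\section{Conclusions}

One nowhere analytic patch in $\Gamma_1$ makes the traces of all eigenfunctions independent, so the unstable modes of \eqref{sys} can be decoupled for every $\mu$. On the other hand, no closed connected analytic control boundary guarantees independence for every choice of $\Gamma_0$. The shells of Theorem \ref{thmB} satisfy the geometric assumptions of \cite{MF}, and for large $\mu$ they require a design that does not invert $G_N$.

Three questions remain open here. We have not decided whether a general linear relation can occur on a $C^2$ patch that is analytic on a dense open subset but not everywhere. We have not shown that, for a fixed analytic $\Gamma_1$, a generic $\Gamma_0$ restores independence. Finally, Theorem \ref{thmA} gives no lower bound for the least eigenvalue of $G_N$.

\section{Appendix}

We keep the notation of Section 4. Nothing in this section depends on $\kappa$.

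\begin{lemma}\label{lemG}
There is $\delta_0\in(0,1/2]$, depending only on $\Sigma$, such that \eqref{adm} implies the following. We have $|\tau-\pi^2/4|\le C\delta$. In every chart centered at $p$,
\begin{equation}\label{harn}
\|v\|_{C^{2,1/2}(B_5\times[0,1])}\le Cf(p),\qquad f\ge f(p)/C\ \text{ on }B_5 .
\end{equation}
Moreover,
\begin{equation}\label{prof}
\|v(\cdot,\sigma)/f-\cos(\pi\sigma/2)\|\le C\delta,\qquad 0\le\sigma\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Pull the Euclidean metric back to $\Sigma_\eps\times[0,1]$ by $(p,\sigma)\mapsto p+\sigma T(p)\nn(p)$. In every chart it differs from the product metric by $O(\delta)$ in $C^{1,1/2}$. Comparison of Rayleigh quotients gives the bound on $\tau$. With $\Delta'$ the Laplace--Beltrami operator of $\Sigma_\eps$, we also have
\begin{equation}\label{veq}
\Delta'v+v_{\sigma\sigma}+\frac{\pi^2}4v=\mathcal Ev,\qquad v_\sigma(\cdot,0)=0,\qquad v(\cdot,1)=0,
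\end{equation}
where $\mathcal E$ is a second order operator whose coefficients are $O(\delta)$ in $C^{1/2}$.

The function $\phi(x)\cosh(\sqrt\tau\,x_{n+1})$ is positive and harmonic. Its even reflection across $r=0$ solves a uniformly elliptic equation in divergence form. Apply Harnack's inequality \cite[Theorem 8.20]{GT} away from the Dirichlet face. Near that face apply Carleson's estimate \cite{CFMS}, which bounds a positive solution vanishing on a Lipschitz boundary by a multiple of its value at an interior reference point. For each fixed $R$ and small $\eps$, we obtain $v\le C_Rf(p)$ on $B_R\times[0,1]$ and $f\ge f(p)/C_R$ on $B_R$. Schauder estimates give \eqref{harn}, and its analogue for every fixed $R$. In particular,
\begin{equation}\label{Ev}
\|\mathcal Ev\|_{C^{1/2}(B_5\times[0,1])}\le C\delta f(p).
\end{equation}

We claim that, if $\delta_0$ is small enough, then
\begin{equation}\label{slow}
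\Delta'f\le f\quad\text{on }\Sigma_\eps .
\end{equation}
Otherwise \eqref{slow} fails at points $p_i$ along a sequence with $\eps_i\le\delta_i\to0$. In charts centered at $p_i$, a subsequence of $v_i/f_i(p_i)$ converges in $C^2_{\rm loc}(\R^{n-1}\times[0,1])$. The limit $V$ is nonnegative, satisfies $V(0,0)=1$, and solves the flat version of \eqref{veq} with zero right side. Its Fourier coefficients satisfy
\[
V_l(y):=\int_0^1V(y,\sigma)\cos\frac{(2l+1)\pi\sigma}2\,d\sigma,\qquad \Delta V_l=l(l+1)\pi^2V_l,\qquad |V_l|\le(2l+1)V_0 .
\]
The nonnegative harmonic function $V_0$ is constant. For $l\ge1$ the function $V_l$ is thus bounded, and its equation forces it to vanish. Hence $V=\cos(\pi\sigma/2)$ and $\Delta'f_i(p_i)/f_i(p_i)\to0$, a contradiction.

Let $v^\perp(p,\cdot)$ be the component of $v(p,\cdot)$ orthogonal to $\cos(\pi\sigma/2)$ in $L^2(0,1)$, and let $Z(p)$ be its $L^2(0,1)$ norm. The function $v^\perp$ solves \eqref{veq} with right side $(\mathcal Ev)^\perp$. On this orthogonal complement, $-\partial_\sigma^2-\pi^2/4\ge2\pi^2$. Multiply the equation by $v^\perp$ and integrate in $\sigma$. Using \eqref{Ev} and $|\nabla'Z|^2\le\int_0^1|\nabla'v^\perp|^2d\sigma$, we obtain
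\[
\Delta'Z\ge2\pi^2Z-C\delta f\qquad\text{wherever }Z>0 .
\]
Let $M=\max Z/f$, and suppose $M>0$. At a point where it is attained, $Z-Mf$ has a maximum equal to zero. There $\Delta'Z\le M\Delta'f\le Z$ by \eqref{slow}. It follows that $M\le C\delta$.

Local elliptic estimates, with \eqref{harn} and \eqref{Ev}, now give $\|v^\perp\|_{C^{2,1/2}(B_1\times[0,1])}\le C\delta f(p)$. Since
\[
v-f\cos(\pi\sigma/2)=v^\perp-v^\perp(\cdot,0)\cos(\pi\sigma/2),
\]
estimate \eqref{prof} follows from \eqref{harn}.
\end{proof}

\begin{lemma}\label{lemH}
There is $\eta\in(0,1/2]$, depending only on $\Sigma$, with the following property. Assume \eqref{adm}, and let $\psi=\Theta\,(\phi\circ X)$ in a chart centered at $p$. For $0\le\sigma<1$, the map
\[
z\longmapsto\big[\,y\mapsto\psi(y+z,\sigma T(y))\,\big]
\]
extends holomorphically to a neighborhood of $\{z\in\C^{n-1}:|z|\le2\eta(1-\sigma)\}$. It takes values in $C^{2,1/2}(B_1)$, with norm at most $Cf(p)$.
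\end{lemma}

\begin{proof}
A solution of an elliptic Neumann problem with analytic coefficients is analytic up to the boundary. The radius and the bounds depend only on the ellipticity, the analytic bounds of the coefficients, and a local bound for the solution \cite[Section 6.6]{Morrey}. By \eqref{coef} and \eqref{harn}, there is thus $c_0>0$, depending only on $\Sigma$, such that $\phi$ extends to a solution of $\Delta\phi+\tau\phi=0$ in
\[
D=X\big(\{y\in B_3,\ -c_0<r<T(y)\}\big),\qquad\text{with }\ \|\phi\|_{C^{2,1/2}(D)}\le Cf(p).
\]
For $y\in B_1$, the point $x_\sigma(y)=X(y,\sigma T(y))$ is at distance at least $c(1-\sigma)$ from $\partial D$, with $c>0$ depending only on $\Sigma$.

A solution $U$ of $\Delta U+\tau U=0$ in a ball of radius $d\le1$ about $0$ satisfies
\[
|\partial^\alpha U(0)|\le C^{|\alpha|+1}\alpha!\,d^{-|\alpha|}\sup|U| .
\]
Let $U_0$ be any derivative of $\phi$ of order at most two. Apply this estimate to $U_0(x_\sigma(y)+\cdot)$ and to $U_0(x_\sigma(y)+\cdot)-U_0(x_\sigma(y')+\cdot)$. The latter is bounded by $Cf(p)|y-y'|^{1/2}$. With the chain rule we get
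\begin{equation}\label{taylor}
\|(\partial^\alpha\phi)\circ x_\sigma\|_{C^{2,1/2}(B_1)}\le C^{|\alpha|+1}\alpha!\,(1-\sigma)^{-|\alpha|}f(p),\qquad\alpha\in\mathbb N^n .
\end{equation}
For $|z|\le1$, the function $\xi_z(y)=X(y+z,\sigma T(y))-x_\sigma(y)$ is holomorphic in $z$, and $\|\xi_z\|_{C^{2,1/2}(B_1)}\le C|z|$. By \eqref{taylor}, if $\eta$ is small enough, the series
\[
\Theta(y+z,\sigma T(y))\sum_\alpha\frac1{\alpha!}(\partial^\alpha\phi)(x_\sigma(y))\,\xi_z(y)^\alpha
\]
converges in $C^{2,1/2}(B_1)$, uniformly for $|z|\le3\eta(1-\sigma)$, and its norm is at most $Cf(p)$. For small real $z$ it equals $\psi(y+z,\sigma T(y))$. It is the required extension.
\end{proof}

\end{document}
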